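# Quasi-Polynomial and Exponential Separations in Symmetric Neural Networks on Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zweig and Bruna showed that DeepSets with holomorphic activations needs exponential width to approximate a certain sum of pairwise interactions among $N$ points in dimension $D$. Their input distribution is strongly correlated. We ask what happens when the points are independent and uniform on the same torus, and find that the answer depends on the readout, the map applied after pooling. Their hard function then needs only polynomial width. Every Relational Network with a readout of bounded degree is approximated by DeepSets of width $(ND)^{O(\log N)}$, and the order of this exponent is optimal when $D\ge N^{\Omega(1)}$. With a readout of growing degree, a Relational Network of polynomial size can force width $\exp(\Omega(\min(N,D)))$.

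## 1 Introduction

A permutation-invariant network can pool features of single set elements, as DeepSets does [2], or features of pairs, as a Relational Network does [3]. Zweig and Bruna [1] proved that for holomorphic networks this choice matters greatly. They exhibit one pooled pairwise feature that cannot be approximated from fewer than $\exp(\Omega(\min(D,\sqrt N)))/N^2$ pooled singleton features, whatever the depth of the network.

Their error is measured under a distribution built to make products of powersum polynomials nearly orthogonal. Each sample is a $D\times N$ matrix of rank at most two, assembled from the eigenvalues of a random unitary matrix. The simplest model of a random set is different: its elements are drawn independently. Does the separation hold in that model?

There is a reason to expect that it does. For independent elements, normalized powersums tend to independent Gaussians as $N\to\infty$, so their products become orthogonal. We show that this reasoning fails beyond degree about $\log N$. Past that degree, a powersum is almost a polynomial in smaller ones. This removes the exponential separation for every target of bounded interaction order. The separation returns for targets aligned with the small remainder, and a Relational Network with a nonlinear readout can compute such a target.

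**Summary of Contributions.** For independent uniform inputs on the torus:

- We prove that a fixed list of $(ND)^{O(\log(N/\epsilon))}$ powersums approximates every symmetric function of bounded interaction order, of any degree, to relative error $\epsilon$. For the hard function of [1], polynomially many suffice.
- We prove a matching lower bound, using a bounded Lipschitz target with one pairwise feature.
- We prove lower bounds that grow with the degree of the readout and reach $\exp(\Omega(\min(N,D)))$. To our knowledge this is the first exponential separation between the two architectures under a product distribution.

## 2 Setup and Main Result

### 2.1 Symmetric Architectures

The input is $X\in\mathbb C^{D\times N}$ with $N\ge2$. Its columns $x_1,\dots,x_N$ are the set elements. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$ of the **uniform** distribution on $(S^1)^{D\times N}$, under which monomials are orthonormal.

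**Definition 2.1.** The classes $\mathrm{Sym}_L$ (DeepSets) and $\mathrm{Sym}^2_L$ (Relational Networks) consist respectively of the functions
$$\rho\Big(\sum_n\psi(x_n)\Big)\qquad\text{and}\qquad\rho\Big(\sum_{n,n'}\psi(x_n,x_{n'})\Big),$$
where $\psi$ is an entire map into $\mathbb C^L$ and the *readout* $\rho:\mathbb C^L\to\mathbb C$ is entire. We call $L$ the *symmetric width*.

In [1], $\psi$ and $\rho$ are neural networks with entire activations. Our lower bounds cover these. Our constructions are polynomials, so they are such networks, with activation $\xi\mapsto\xi^2$.

**Definition 2.2.** An entire function has *order at most $r$* if every monomial in its Taylor series involves at most $r$ columns of $X$.

A Relational Network whose readout is a polynomial of degree $s$ has order at most $2s$, whatever its symmetric width. For $\alpha\in\mathbb N^D$ we write $p_\alpha=\sum_nx_n^\alpha$, without normalization.

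The hard function of [1], written for a set of even size $N$, is
$$g_{\rm ZB}=\sum_{n,n'}\big(h(x_n\circ x_{n'})-h(0)\big),\qquad h(y)=\prod_{i=1}^{E}\big(1-(y_i/4)^E\big)\frac{y_i-1/4}{y_i/4-1}.$$
Here $E=\min(D,\lfloor\sqrt N/2\rfloor)$ and $\circ$ is the entrywise product. Under the distribution of [1] it requires width $N^{-2}e^{\Omega(E)}$.

### 2.2 Main Result

**Theorem 2.3 (The original hard function).** There is an absolute constant $C$ with the following property. If $0<\epsilon<1$ and $E\ge C\log^2(N/\epsilon)$, then some $f\in\mathrm{Sym}_L$ with $L\le(N/\epsilon)^C$ satisfies $\|f-g_{\rm ZB}\|\le\epsilon\|g_{\rm ZB}\|$.

No other choice of pairwise interaction restores an exponential gap.

**Theorem 2.4 (Quasi-polynomial upper bound).** For every $r\ge1$ there is a constant $C_r$ with the following property. Let $0<\epsilon<1$ and $m=\lceil C_r\log(N/\epsilon)\rceil$. For every entire symmetric $g$ of order at most $r$, there is a polynomial $f$ in the powersums
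$$\{p_\alpha:\ |\alpha|\le N,\ |\mathrm{supp}\,\alpha|\le m\}$$
with $\|f-g\|\le\epsilon\|g\|$. In particular, $f\in\mathrm{Sym}_L$ with $L\le(ND+1)^m$.

**Theorem 2.5 (Width separations).** Let $d=\lfloor D/3\rfloor$. Let $1\le s\le k\le\min(d,N-1)$ be integers such that
$$k=s\qquad\text{or}\qquad k\le s\ln\frac N{4s}.\tag{1}$$

- **(a)** There is $g\in\mathrm{Sym}^2_{sk}$, with $\|g\|=1$ and a readout of degree at most $s$, such that $\|f-g\|\ge\frac12$ for all $f\in\mathrm{Sym}_L$ with $L\le\frac14\binom dk$.
- **(b)** If $s=1$, there is $g\in\mathrm{Sym}^2_1$, with $\|g\|=1$ and a linear readout, such that the same bound holds for $L\le\frac14\lfloor d/k\rfloor^k$. This $g$ and its first partial derivatives are bounded by $N\sqrt D$ on the torus.

In both cases, the maps $\psi,\rho$ defining $g$ are computed exactly by networks with activation $\xi^2$, size $\mathrm{poly}(N,D)$ and weights $O(1)$.

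Let $W_s(N,D)$ be the least $L$ such that every Relational Network $g$ with a readout of degree at most $s$ lies within $\|g\|/3$ of $\mathrm{Sym}_L$.

**Corollary 2.6.** Fix $s\ge1$ and $c>0$. For $N\to\infty$ and $D\ge N^c$,
$$W_s(N,D)=D^{\Theta(\log N)}.$$
On the other hand, for $D\ge6$ and $s=\min(N-1,\lfloor D/6\rfloor)$, we have $W_s(N,D)\ge2^{s-2}$.

*Proof.* For the first statement, use Theorem 2.4 with $r=2s$ and Theorem 2.5(b) with $k=\lfloor\ln(N/4)\rfloor$. For the second, use Theorem 2.5(a) with $k=s\le d/2$. ∎

**Remark 1.** The features in Theorem 2.4 do not depend on $g$. The lower bounds allow them to depend on $g$.

**Remark 2.** Theorem 2.4 assumes no bound on the degree, Lipschitz constant or network size of $g$.

## 3 Related Work

### 3.1 Symmetric Network Expressivity

The closest work is [1]. We take from it the two function classes and the strategy of turning symmetric width into a matrix rank. Its rank argument uses the quadratic part of the readout and the Hall inner product. Ours uses the gradient of the readout as one set element varies.

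The picture is different when the readout is only required to be continuous. Width $N$ is then necessary and sufficient for scalar elements [4], and polynomial width suffices in any dimension [5], in fact $2ND+1$ for real inputs [6]. Syed, Nambiar and Siegel [7] prove the lower bound $D(N-1)$. Bhattacharyya [8] obtains polynomial separations and simulations for Boolean inputs and finite precision. None of these constructions has a holomorphic readout. Our upper bounds stay inside the class to which the lower bound of [1] applies, and change only the distribution.

### 3.2 Symmetric Polynomial Theory

The powersums with $1\le|\alpha|\le N$ form a minimal generating set of the multisymmetric polynomials [9]. Theorem 2.4 says that far fewer are needed to generate the polynomials of bounded order approximately. Bachmayr et al. [10] study polynomial approximation of symmetric functions under regularity assumptions, which we do not make.

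We use three classical ideas. The identity in Lemma B.2 comes from the proof of Noether's degree bound due to Fleischmann and Fogarty, in Benson's simplified form [11, 12]. The dual polynomials of Appendix C are, in the multilinear case, Fisher's $k$-statistics [13]. The bounded polynomial in Appendix D.1 is that of Bohnenblust and Hille [14].

## 4 Warmup: The Original Hard Function

### 4.1 Splitting Lemma

Consider $\sum_n\prod_{i\le k}x_{in}$. Split its rows into blocks $B_j$ and form $\prod_j\sum_n\prod_{i\in B_j}x_{in}$. The desired terms appear for every splitting, while each unwanted term appears for few splittings. Averaging therefore suppresses the unwanted terms.

**Lemma 4.1.** Let $k\ge m\ge4$ and $b=\lfloor k/m\rfloor$. For $i\in[k]$, let $w_{i1},\dots,w_{iQ}$ be distinct monomials in the variables of row $i$. Put $F_B=\sum_{c=1}^Q\prod_{i\in B}w_{ic}$. Let $(B_1,\dots,B_b)$ be a uniformly random ordered partition of $[k]$ whose first $b-1$ blocks have size $m$. If $\delta:=Qb^{-(m-3)/2}\le\frac12$, then
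$$\Big\|\mathbb E\prod_jF_{B_j}-F_{[k]}\Big\|^2\le2\delta\,\|F_{[k]}\|^2.$$

*Proof.* Expanding the product assigns a colour $c\in[Q]$ to each block. Let $b_c$ count the blocks of colour $c$, and call $(b_c)$ the type. The number $k_c$ of rows of colour $c$ satisfies $b_c=\lfloor k_c/m\rfloor$, so different types give different monomials. The one-colour types give exactly $F_{[k]}$.

Fix another type, and let $\mu=b!/\prod_cb_c!$. Its coefficients in the expectation are nonnegative and sum to $\mu$. Colourings of the rows with the same $(k_c)$ have equal coefficients, and their number is
$$\frac{k!}{\prod k_c!}\ge\frac{(bm)!}{\prod(mb_c)!}\ge\mu^m.$$
So each coefficient is at most $\mu^{1-m}$, and their squares sum to at most $\mu^{2-m}$.

At most $Q^j\binom{b-1}{j-1}$ types use exactly $j$ colours. For these, $\mu\ge b(b-1)\cdots(b-j+2)$, which is at least $\binom{b-1}{j-1}$ and at least $b^{(j-1)/2}$. The squared error is therefore at most $Q\sum_{j\ge2}\delta^{j-1}\le2\delta Q$. Finally, $\|F_{[k]}\|^2=Q$. ∎

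### 4.2 Proof of Theorem 2.3

Write $h=\sum_\alpha h_\alpha y^\alpha$, so that $g_{\rm ZB}=\sum_{\alpha\ne0}h_\alpha p_\alpha^2$. The term $p_\alpha^2$ has degree $2\alpha_i$ in row $i$, so these terms are orthogonal. They all have squared norm $2N^2-N$.

Each factor of $h$ is a polynomial of degree $E$ with constant term $1/4$ and norm at least $1$. Under the probability weights $|h_\alpha|^2/\|h\|^2$, the entries $\alpha_1,\dots,\alpha_E$ are thus independent, and each vanishes with probability at most $1/16$. The terms with $|\mathrm{supp}\,\alpha|\le E/2$ therefore carry at most a fraction $2^E16^{-E/2}=2^{-E}$ of $\|g_{\rm ZB}\|^2$. We discard them.

Take $m=3+\lceil4\log(8N^2/\epsilon^2)/\log E\rceil$. If $C$ is large, then $2^{-E}\le\epsilon^2/2$ and $\lfloor E/(2m)\rfloor\ge\sqrt E$. For each remaining $\alpha$, consider the orthogonal decomposition
$$p_\alpha^2=p_{2\alpha}+2\sum_{n<n'}(x_n\circ x_{n'})^\alpha.$$
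Lemma 4.1 applies to both sums on the rows $\mathrm{supp}\,\alpha$, with $Q\le N^2$ and $\delta\le\epsilon^2/8$. We obtain an approximation of $p_\alpha^2$ with the same row degrees and with squared relative error at most $\epsilon^2/2$. The errors for different $\alpha$ are orthogonal, so the total relative error is at most $\epsilon$.

The block factors are $p_{2\beta}$ and $(p_\beta^2-p_{2\beta})/2$, where $\beta$ is the restriction of $\alpha$ to fewer than $2m$ rows. They use at most $(2E^2+1)^{2m}=(N/\epsilon)^{O(1)}$ powersums. ∎

## 5 Proof Sketch of Main Result

### 5.1 Challenges for General Targets

The warmup relies on $g_{\rm ZB}$ having only two orbits of monomials for each vector of row degrees. A general pairwise target has exponentially many, and their errors need not be orthogonal. We need an estimate in operator norm. A monomial can also use one column in many rows and another in very few. A random splitting then fails to spread the second column across the blocks.

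### 5.2 Sketch of Main Result (upper bound)

We prove a statement without symmetry. Every polynomial in $r$ columns is close to a sum of terms of the form "monomial in few rows times a product of symmetric polynomials in few rows".

If every column appears in many rows, we divide the rows into random groups. A group identity writes the polynomial as a sum of terms, each symmetric in its $r$ columns on some union of groups. We extend that factor symmetrically to all $N$ columns and recurse on both factors.

The errors do not accumulate. Apart from a term quadratic in the previous error, every unwanted monomial has a column that appears in at least $t$ rows and yet misses an entire group. This has probability exponentially small in $t$, so $t=O_r(\log(N/\epsilon))$ suffices.

If some column appears in few rows, we set those rows aside and induct on $r$. A weighted norm controls the overlap between the errors from different choices of these rows. Appendix B gives the details.

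### 5.3 Sketch of Main Result (lower bound)

Let $q_\alpha$ be the polynomial whose inner product with a symmetric function extracts the coefficient of $p_\alpha$. Apply this functional to a DeepSets network in $N-1$ of its elements. By the chain rule, the resulting vector indexed by $\alpha$ stays in an $L$-dimensional space as the last element varies. Hence $\sum_n\sum_\alpha q_\alpha(u_{-n})v_n^\alpha$ is hard, where $u$ and $v$ are disjoint groups of coordinates and $u_{-n}$ omits element $n$.

Most of the mass of $q_\alpha$ has order at most $s$ when $|\alpha|\le s\ln(N/(4s))$. This is the source of condition (1).

The hard function applies a nonlinearity separately for each $n$, which a Relational Network cannot do. We multiply the contribution of element $n$ by a sharply peaked function of further coordinates. Two simultaneous peaks are negligible in $L_2$, so the nonlinearity can be moved outside the sum. Appendices C and D give the details.

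## 6 Discussion

On independent inputs, pairwise pooling followed by a linear readout gives a quasi-polynomial advantage in symmetric width and no more. The targets that attain this advantage have logarithmic degree. The high degree of $g_{\rm ZB}$ makes it hard under correlated inputs, but under independent inputs it supplies many splittings to average over. An exponential advantage on independent inputs requires a readout of unbounded degree.

### 6.1 Limitations

Our upper bounds concern symmetric width, the resource bounded in [1]. They do not bound the size of the DeepSets readout. The constants $C_r$ in our proof grow quickly, while Theorem 2.5 forces only linear growth. The upper and lower exponents are shown to match only when $D\ge N^{\Omega(1)}$.

The exponentially hard targets use up to $N^2$ pairwise features and are sharply peaked. We do not know whether one feature, or a polynomially bounded target, can give an exponential separation on independent inputs. As in [1], the lower bounds require holomorphic networks.

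## Appendix A Preliminaries

### A.1 Notation

Monomials are written $x^a$ with $a\in\mathbb N^{D\times N}$. The *row degrees* of $x^a$ are the row sums of $a$. Square brackets extract coefficients, as in $[y^\alpha]h$. The symmetric group $\mathfrak S_N$ acts by permuting columns, and $\sigma_S$ denotes the action of $\sigma$ on the rows in $S$ only.

### A.2 Standard Facts

- **Generation [9].** In any set of rows, the symmetric polynomials are generated as an algebra by the $p_\alpha$ supported on those rows with $|\alpha|\le N$.
- **Chernoff's bound.** A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- **Eckart–Young.** If $G$ is diagonal and $\operatorname{rank}F\le L$, then $\|F-G\|_F^2$ is at least the sum of all but the $L$ largest $|G_{ii}|^2$.
- **Circuits.** Since $4\xi\xi'=(\xi+\xi')^2-(\xi-\xi')^2$, an arithmetic circuit with bounded constants converts to a network with activation $\xi^2$, bounded weights and polynomially related size.

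## Appendix B Upper Bound of Main Result

### B.1 A Statement Without Symmetry

Let $\mathcal A_m$ be the algebra generated by the symmetric polynomials that involve at most $m$ rows. Let $\mathcal M_m$ be the span of the products $x^af$, where $x^a$ involves at most $m$ rows and $f\in\mathcal A_m$. The space $\mathcal M_m$ is preserved by $\mathfrak S_N$ and by multiplication by $\mathcal A_m$. The operator $\sum_{\sigma\in\mathfrak S_N}\sigma$ maps it into $\mathcal A_m$.

For $K\subseteq[D]$, let $\mathcal H_K^r$ be the space of polynomials in the $x_{in}$ with $i\in K$ and $n\le r$. For $S\subseteq K$, multiplication identifies $\mathcal H^r_S\otimes\mathcal H^r_{K\setminus S}$ isometrically with $\mathcal H^r_K$.

The *height* of a column in $x^a$ is its number of nonzero entries in $a$. Let $y_r(a)$ be the number of rows of $a$ with a nonzero entry in some column $n>r$. Define
$$w_z(y)=(1+y/z)^z,\qquad\|f\|_{r,z}^2=\sum_a\big|[x^a]f\big|^2\,w_z(y_r(a)).$$
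The weight $w_z(y)$ increases in both $y$ and $z$. We have $\|f\|_{r,z}\ge\|f\|$, with equality on $\mathcal H_K^r$.

Call a linear map *$t$-stable* if it preserves row degrees and has the following property: whenever $x^b$ occurs in the image of $x^a$, each column of $b$ has either the same height as in $a$ or height at least $t$. Stability is preserved by linear combinations, by composition, and by tensoring with the identity on other rows.

**Proposition B.1.** For each $r\ge0$ there is an integer $c_r$ with the following property. For all $N\ge\max(r,2)$, all integers $z\ge\log_2N$ and all $K$, there is a $z$-stable map
$$T^{r,z}_K:\mathcal H^r_K\to\mathcal H^N_K\cap\mathcal M_{c_rz}\qquad\text{with}\qquad\|T_K^{r,z}h-h\|_{r,z}\le2^{-z}\|h\|.$$

### B.2 Two Lemmas

Fix $r\ge1$ and put $R=r!+1$. A map $\omega:K\to\mathfrak S_r\cup\{*\}$ divides $K$ into $R$ *groups*, denoted $K_\tau$ for $\tau\in\mathfrak S_r$, and $K_*$. For $A\subseteq\mathfrak S_r$, put $S(A)=\bigcup_{\tau\in A}K_\tau$.

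**Lemma B.2.** Every $h\in\mathcal H_K^r$ equals $\sum_{\emptyset\ne A\subseteq\mathfrak S_r}h_A$, where
$$h_A=\frac{(-1)^{|A|+1}}{r!}\sum_{\sigma\in\mathfrak S_r}\sigma_{S(A)}\prod_{\tau\in A}\tau_{K_\tau}\,h.$$
Each $h_A$ is invariant under $\mathfrak S_r$ acting on the rows $S(A)$, and $\|h_A\|\le\|h\|$.

*Proof.* For each $\sigma$, the product of commuting operators $\prod_\tau\big(I-(\sigma\tau)_{K_\tau}\big)$ vanishes, because of the factor $\tau=\sigma^{-1}$. Expand it and average over $\sigma$. ∎

Now let $\omega$ be uniformly random. Define $\|\cdot\|_*$ like $\|\cdot\|_{r,z}$, except that $y_r$ counts only the rows in $K_*$. This norm depends on $\omega$.

**Lemma B.3.** Let $e_\omega\in\mathcal H^N_K$ satisfy $\|e_\omega\|_*\le B$ for all $\omega$. Suppose each fixed monomial occurs in $e_\omega$ with probability at most $\pi$. Then
$$\|\mathbb Ee_\omega\|_{r,z}\le(32R)^{z/2}\,\pi^{1/4}B.$$

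*Proof.* Fix $b$, and write $w=w_z$ and $y=y_r(b)$. The number $Y$ of these $y$ rows that lie in $K_*$ is binomial with mean $y/R$. For $0<c\le1$ we have $w(y)\le c^{-z}w(cy)\le c^{-z}e^{cy}$. Split according to whether $Y\ge y/(2R)$, and use Chernoff's bound:
$$\mathbb E\frac{w(y)^2}{w(Y)^2}\le(2R)^{2z}+(16R)^{2z}e^{y/(8R)}e^{-y/(8R)}\le(32R)^{2z}.$$
Put $c_\omega=[x^b]e_\omega$. Two applications of Cauchy–Schwarz give
$$w(y)|\mathbb Ec_\omega|^2\le\mathbb E\big[|c_\omega|^2w(Y)\big]\;\mathbb E\Big[\mathbf 1_{c_\omega\ne0}\frac{w(y)}{w(Y)}\Big]\le(32R)^z\pi^{1/2}\,\mathbb E\big[|c_\omega|^2w(Y)\big].$$
Sum over $b$. ∎

### B.3 Proof of Proposition B.1

We induct on $r$. For $r=0$, take the identity on constants and $c_0=0$. For $r\ge1$, set
$$\Gamma=2^RN^r(32R)^{z/2},\qquad\eta=\frac1{8\Gamma}\le2^{-z}.$$
Let $t$ be the least integer with $t\ge z$ and
$$NRe^{-t/R}\le(\eta^2/3)^4.\tag{2}$$
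Put $\ell=8Rt$ and $m=3\ell c_{r-1}+\ell$. Since $N\le2^z$, we have $t=O_r(z)$, and hence $m\le c_rz$ for a suitable $c_r$.

With these parameters fixed, we prove the following claim by induction on $|K|$. It implies the proposition.

**Claim.** There is a $t$-stable map $T_K=I+\mathcal E_K:\mathcal H_K^r\to\mathcal H_K^N\cap\mathcal M_m$ such that $\|\mathcal E_Kh\|_{r,z}\le\eta\|h\|$ and every monomial of $\mathcal E_Kh$ involves a column $n>r$.

Call a monomial of $\mathcal H_K^r$ *heavy* if all of its first $r$ columns have height at least $\ell$, and *light* otherwise. Steps 1 and 2 define a preliminary map $T'$ on the spans of these two kinds of monomials. Only Step 2 uses the Claim for smaller sets. That step is vacuous when $|K|<\ell$, which starts the induction.

**Step 1: light monomials.** Divide the light monomials into $r$ classes according to their first column of height below $\ell$. After conjugating by a transposition of the first $r$ columns, we may assume that this is column $r$.

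Let $h$ lie in the span of this class. Write $h=\sum_Zh_Z$ according to the set $Z$ of rows in which column $r$ is nonzero. Then $|Z|<\ell$ and $h_Z\in\mathcal H_Z^r\otimes\mathcal H^{r-1}_{K\setminus Z}$. Define
$$T'h_Z=\big(I\otimes T^{r-1,3\ell}_{K\setminus Z}\big)h_Z,\qquad e_Z=T'h_Z-h_Z.$$
This map is $t$-stable and takes values in $\mathcal M_m$.

Fix $b$ and put $Y=y_{r-1}(b)$. If $x^b$ occurs in $e_Z$, then $Z$ is a subset of the $Y$ rows counted by $y_{r-1}(b)$. There are at most $\binom{Y+\ell}{\ell}\le e^\ell w_\ell(Y)$ such sets $Z$. For each of them,
$$w_z(y_r(b))\le w_\ell(Y),\qquad w_\ell(Y)^2\le\Big(2+\frac{Y-|Z|}{\ell}\Big)^{2\ell}\le4^\ell w_{3\ell}(Y-|Z|).$$
Cauchy–Schwarz over these sets gives
$$w_z(y_r(b))\Big|\sum_Z[x^b]e_Z\Big|^2\le16^\ell\sum_Zw_{3\ell}(Y-|Z|)\,\big|[x^b]e_Z\big|^2.$$
Here $Y-|Z|$ is the value of $y_{r-1}$ on the restriction of $b$ to $K\setminus Z$. Sum over $b$ and apply the proposition for $r-1$:
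$$\|T'h-h\|^2_{r,z}\le16^\ell\,2^{-6\ell}\sum_Z\|h_Z\|^2=4^{-\ell}\|h\|^2.$$
Adding the $r$ classes and using (2), the error on the whole light span is at most $r2^{-\ell}\|h\|\le\eta\|h\|/4$.

**Step 2: heavy monomials.** Call $\omega$ *good* for a monomial if each of its first $r$ columns has at least $t$ nonzero entries in every group. By Chernoff's bound and (2), $\omega$ is good for a given heavy monomial with probability at least $1-rRe^{-t}\ge\frac12$.

For $h=\sum_ah_ax^a$ in the heavy span, put
$$h_\omega=\sum_{a:\ \omega\text{ good for }a}\frac{h_a\,x^a}{\Pr(\text{good for }a)}.$$
Then $\mathbb Eh_\omega=h$ and $\|h_\omega\|\le2\|h\|$. Lemma B.2 gives $h_\omega=\sum_Ah_{\omega,A}$. The map $\omega$ is still good for every monomial of $h_{\omega,A}$, because columns have only been permuted within groups.

If $h_\omega\ne0$, then $S=S(A)$ and $K\setminus S$ are both nonempty, so the Claim holds for both. Omitting the terms with $h_\omega=0$, define
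$$T'h=\mathbb E_\omega\sum_{A\neq\emptyset}\frac1{r!\,(N-r)!}\sum_{\sigma\in\mathfrak S_N}\big(\sigma T_S\otimes T_{K\setminus S}\big)h_{\omega,A}.\tag{3}$$

Since $\sum_\sigma\sigma T_S$ takes values in $\mathcal A_m$, we have $T'h\in\mathcal M_m$. In each tensor factor of an output monomial, every column has height $0$ or at least $t$. In the second factor, the first $r$ columns have height at least $t$. Thus $T'$ is $t$-stable.

Substitute $T=I+\mathcal E$ in (3). By the invariance in Lemma B.2, the terms $\sigma\otimes I$ with $\sigma[r]=[r]$ sum to exactly $h$. Four kinds of terms remain. Call a column *tall* if its height is at least $t$. By stability and the last property in the Claim, each monomial produced here by $\mathcal E_S$ or $\mathcal E_{K\setminus S}$ has at least $r+1$ tall columns.

1. **$\sigma\otimes I$ with $\sigma[r]\ne[r]$.** A column in $\sigma[r]\setminus[r]$ is tall and vanishes on $K_*$.
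2. **$\sigma\mathcal E_S\otimes I$.** Some tall column of the first factor lies outside $[r]$. It vanishes on $K_*$.
3. **$\sigma\otimes\mathcal E_{K\setminus S}$.** Some tall column of the second factor lies outside $\sigma[r]$. It vanishes on $S$, which contains a group.
4. **$\sigma\mathcal E_S\otimes\mathcal E_{K\setminus S}$.** Here we use only the norm bound.

Fix $A$, $\sigma$ and one of the four kinds, and call the resulting polynomial $e_\omega$. Since $K_*\subseteq K\setminus S$, the norm $\|\cdot\|_*$ is at most the Hilbert tensor norm formed from $\|\cdot\|$ on the rows $S$ and $\|\cdot\|_{r,z}$ on the other rows. Hence $\|e_\omega\|_*\le2\|h\|$ for the first three kinds, and $\|e_\omega\|_*\le2\eta^2\|h\|$ for the fourth.

A fixed monomial has a tall column that misses some group with probability at most $NRe^{-t/R}$. By (2), Lemma B.3 applies to the first three kinds with $\pi^{1/4}=\eta^2/3$. It applies to the fourth with $\pi=1$.

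There are fewer than $2^{R-1}$ sets $A$, and the sum over $\sigma$ has total weight $\binom Nr\le N^r$. Therefore
$$\|T'h-h\|_{r,z}\le\Gamma\Big(3\cdot\frac{\eta^2}3+\eta^2\Big)\|h\|=\frac\eta4\|h\|.$$

**Step 3: correction.** We now have a $t$-stable map $T'$ on all of $\mathcal H_K^r$, with $\|T'h-h\|_{r,z}\le\eta\|h\|/2$. Let $\Pi$ be the projection that sets the columns $n>r$ to zero. Then $\|\Pi T'-I\|\le\eta/2$ on $\mathcal H_K^r$.

Each subspace with fixed row degrees is finite-dimensional and is preserved by $\Pi T'$. The Neumann series on these subspaces shows that $\Pi T'$ has a $t$-stable inverse of norm at most $2$. Put $T_K=T'(\Pi T')^{-1}$. It is $t$-stable, takes values in $\mathcal M_m$, and satisfies $\Pi T_K=I$. Consequently
$$\mathcal E_K=(I-\Pi)(T'-I)(\Pi T')^{-1},$$
which has both properties required by the Claim. ∎

### B.4 Proof of Theorem 2.4

We may assume $r\le N$. Truncating the Taylor series by total degree, it suffices to approximate a symmetric polynomial $g$ of order at most $r$ to relative error $\epsilon/2$.

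Define $h\in\mathcal H^r_{[D]}$ by keeping the monomials of $g$ that lie in the first $r$ columns, and dividing each one that uses exactly $j$ columns by $\binom{N-j}{r-j}$. Then
$$\|h\|\le\|g\|,\qquad g=\frac1{r!\,(N-r)!}\sum_{\sigma\in\mathfrak S_N}\sigma h.$$

Take $z=\lceil\log_2(2N^r/\epsilon)\rceil$, and define $f$ by the same formula with $T^{r,z}_{[D]}h$ in place of $h$. Then $\|f-g\|\le N^r2^{-z}\|g\|\le\epsilon\|g\|/2$. Also $f\in\mathcal A_{c_rz}\subseteq\mathcal A_m$ for a suitable $C_r$.

By generation, $f$ is a polynomial in the stated powersums. Each of their exponents is specified by at most $m$ pairs consisting of a row and a value in $[N]$. So there are at most $(ND+1)^m$ of them. ∎

## Appendix C Lower Bound of Main Result

Fix $d,s,k$ as in Theorem 2.5, and put $M=N-1$. From now on, $\alpha$ and $\beta$ range over the vectors in $\mathbb N^d$ with sum $k$.

### C.1 Dual Polynomials

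Let $u\in\mathbb C^{d\times M}$. For $1\le j\le k$, put
$$\kappa_j=\frac{(-1)^{j-1}}{j\binom Mj}.$$
Let $q^{(j)}_\alpha(u)$ be $\kappa_j$ times the sum of all monomials with row degrees $\alpha$ and exactly $j$ nonzero columns. Define
$$q_\alpha=\sum_{j\le k}q_\alpha^{(j)},\qquad\tilde q_\alpha=\sum_{j\le s}q^{(j)}_\alpha.$$

**Lemma C.1.** If $\psi:\mathbb C^d\to\mathbb C^L$ and $\rho$ are entire and $\psi(0)=0$, then
$$\Big\langle\rho\Big(\sum_{n=1}^M\psi(u_n)\Big),q_\alpha\Big\rangle=\sum_{l=1}^L\partial_l\rho(0)\,[y^\alpha]\psi_l(y).$$

*Proof.* Both sides are linear in $\rho$ and depend only on its Taylor coefficients of degree at most $k$. It suffices to treat $\rho(\phi)=\exp(\sum_lc_l\phi_l)$ and then compare coefficients in $c$.

Put $\Psi=\sum_lc_l\psi_l$. The monomials of $\prod_ne^{\Psi(u_n)}$ whose nonzero columns are exactly $I$ form $\prod_{n\in I}(e^{\Psi(u_n)}-1)$. The sum of their coefficients with row degrees $\alpha$ is $[y^\alpha](e^{\Psi(y)}-1)^{|I|}$. The inner product therefore equals
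$$[y^\alpha]\sum_{j=1}^k\frac{(-1)^{j-1}}j(e^\Psi-1)^j=[y^\alpha]\Psi.$$
The last step holds because the omitted terms of the logarithm series have degree above $k$. ∎

**Lemma C.2.** The norm $\|\tilde q_\alpha\|$ attains its maximum at every $\alpha\in\{0,1\}^d$. Moreover, $\|\tilde q_\alpha\|^2\ge\frac23\|q_\alpha\|^2$ for all $\alpha$.

*Proof.* Let $n_j(\alpha)$ count the ways to write $\alpha$ as an ordered sum of $j$ nonzero vectors in $\mathbb N^d$. The $q_\alpha^{(j)}$ are orthogonal, and
$$\|q^{(j)}_\alpha\|^2=\frac{n_j(\alpha)}{j^2\binom Mj}.$$
Take $k$ labelled tokens, with $\alpha_i$ of them in row $i$. Every such decomposition arises from a surjection of the tokens onto $[j]$. The correspondence is bijective when $\alpha\in\{0,1\}^d$. This proves the first statement.

The second statement is trivial if $k=s$, so assume $k\le s\ln(N/(4s))$. Write
$$n_j(\alpha)=\pi_j\prod_i\binom{\alpha_i+j-1}{\alpha_i}.$$
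Here $\pi_j$ is the probability that no column is empty when each row is an independent uniform weak composition into $j$ parts.

We claim that $\pi_{j+1}\le\pi_j$. A uniform weak composition is obtained by giving the columns independent standard exponential weights and placing each token independently in proportion to these weights. Start with $j+1$ columns, and redistribute the tokens of the last column according to the first $j$ weights of their row. This produces the model with $j$ columns and empties none of them, which proves the claim.

It follows that $n_{j+1}/n_j\le\prod_i(1+\alpha_i/j)\le e^{k/j}$. The function $je^{k/j}$ decreases for $j\le k$. Our assumption gives $se^{k/s}\le N/4$ and $k\le N/(4e)$. So for $s\le j<k$,
$$\frac{\|q_\alpha^{(j+1)}\|^2}{\|q_\alpha^{(j)}\|^2}\le\frac{je^{k/j}}{M-j}\le\frac{N/4}{N-k}\le\frac13.$$
The terms with $j>s$ thus have total squared norm at most $\frac12\|q_\alpha^{(s)}\|^2$. ∎

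### C.2 Rank Lemma

Write the first $3d$ coordinates of $x_n$ as $(u_n,v_n,\zeta_n)$, each in $\mathbb C^d$. Let $u_{-n}$ be the matrix with columns $u_{n'}$ for $n'\ne n$.

**Lemma C.3.** Let $\Lambda$ be a nonzero polynomial on $\mathbb C^d$. Let $|\gamma_\alpha|\le1$ for all $\alpha$, with equality for at least $T\ge1$ vectors $\alpha\in\{0,1\}^d$. Put
$$g_0=\sum_n\Lambda(\zeta_n)\sum_\alpha\gamma_\alpha\,\tilde q_\alpha(u_{-n})\,v_n^\alpha.$$
Then every $f\in\mathrm{Sym}_L$ satisfies $\|f-g_0\|^2\ge\frac23(1-L/T)\|g_0\|^2$.

*Proof.* By scaling, assume $\|\Lambda\|=1$. By translating the readout of $f$, assume $\psi(0)=0$. The functions
$$e_{n\alpha\beta}=\Lambda(\zeta_n)\,q_\alpha(u_{-n})\,v_n^\beta/\|q_\alpha\|$$
have disjoint sets of monomials, so they are orthonormal.

Fix $n$ and put $F_{\alpha\beta}=\langle f,e_{n\alpha\beta}\rangle$. Since $f$ is holomorphic, integrating out a variable that is absent from $e_{n\alpha\beta}$ sets it to zero. Lemma C.1, applied in $u_{-n}$ with $v_n,\zeta_n$ fixed, gives
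$$F_{\alpha\beta}=\sum_{l=1}^L\frac{[y^\alpha]\psi_l(y,0,0)}{\|q_\alpha\|}\,\Big\langle\partial_l\rho\big(\psi(0,v,\zeta)\big),\ \Lambda(\zeta)v^\beta\Big\rangle.$$
Thus $\operatorname{rank}F\le L$.

The corresponding matrix for $g_0$ is diagonal, with entries $\gamma_\alpha\|\tilde q_\alpha\|^2/\|q_\alpha\|$. Put $\mu_\alpha=|\gamma_\alpha|^2\|\tilde q_\alpha\|^2$. By Lemma C.2, these entries have squared modulus at least $\frac23\mu_\alpha$, and $\max_\alpha\mu_\alpha\le\frac1T\sum_\alpha\mu_\alpha$.

Apply Bessel's inequality, and then Eckart–Young for each $n$:
$$\|f-g_0\|^2\ge\tfrac23N(1-L/T)\sum_\alpha\mu_\alpha.$$
Finally, $\|g_0\|^2=N\sum_\alpha\mu_\alpha$. ∎

## Appendix D Definition of the Hard Functions

We may pool over the pairs $n\ne n'$. Indeed, replacing $\psi(x,x')$ by $\psi(x,x')-\psi(x,x)/N$ turns a sum over all pairs into this restricted sum.

### D.1 Linear Readout: Proof of Theorem 2.5(b)

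Let $b=\lfloor d/k\rfloor$. Arrange $kb$ distinct coordinates of $y\in\mathbb C^d$ as the entries of diagonal $b\times b$ matrices $Y_1,\dots,Y_k$. Let $\Phi$ be the $b\times b$ Fourier matrix with entries of modulus one. Define
$$h(y)=\mathbf 1^\top Y_1\Phi Y_2\Phi\cdots\Phi Y_k\mathbf 1,\qquad g=\frac1{\sqrt{NMb^k}}\sum_{n\ne n'}h(u_{n'}\circ v_n).$$

The polynomial $h$ has $b^k$ multilinear monomials of degree $k$, each with a coefficient of modulus one. Hence $\|g\|=1$. For $s=1$ we have $\tilde q_\alpha(u_{-n})=\frac1M\sum_{n'\ne n}u_{n'}^\alpha$. So Lemma C.3 applies with a constant $\Lambda$ and $T=b^k$. It gives $\|f-g\|^2\ge\frac12$ for $L\le b^k/4$.

Since $\Phi$ has operator norm $\sqrt b$, we have $|h|\le b^{(k+1)/2}$ on the torus. Thus $|g|\le N\sqrt b$ there. As $g$ has degree at most one in each entry of $X$, its partial derivatives obey the same bound. The matrix formula is a circuit of polynomial size with bounded constants. ∎

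### D.2 Nonlinear Readout: Proof of Theorem 2.5(a)

Put $J=(ND)^{20}$. With a formal variable $\xi$, define
$$\lambda(\zeta)=\prod_{c=1}^d\Big(\frac{1+\zeta_c}2\Big)^J,\qquad\chi(\xi;y)=\prod_{c=1}^d\frac1{1-\xi y_c}-1.$$
For $i\in[s]$ and $a\in[k]$, let
$$\phi^{(n)}_{ia}=\lambda(\zeta_n)^a\sum_{n'\ne n}[\xi^a]\,\chi(\xi;u_{n'}\circ v_n)^i.$$
The readout and the unnormalized target are
$$\rho(\phi)=\sum_{j=1}^s\kappa_j\,[\theta^j\xi^k]\exp\Big(\sum_{i\le s,\ a\le k}\frac{(-1)^{i-1}}i\theta^i\xi^a\phi_{ia}\Big),\qquad g_1=\rho\Big(\sum_n\phi^{(n)}\Big).$$
Then $g_1\in\mathrm{Sym}^2_{sk}$ and $\deg\rho\le s$. In every monomial of $\rho$, the indices $a$ sum to $k$.

**The main term.** Let $e_j$ denote the $j$th elementary symmetric polynomial. By the definition of $q^{(j)}_\alpha$,
$$\sum_\alpha q_\alpha^{(j)}(u_{-n})v_n^\alpha=\kappa_j\,[\xi^k]\,e_j\big((\chi(\xi;u_{n'}\circ v_n))_{n'\ne n}\big).$$
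Newton's identities state that $\sum_j\theta^je_j(t)=\exp\big(\sum_i\frac{(-1)^{i-1}}i\theta^i\sum_nt_n^i\big)$. Hence
$$g_0:=\sum_n\rho(\phi^{(n)})=\sum_n\lambda(\zeta_n)^k\sum_\alpha\tilde q_\alpha(u_{-n})v_n^\alpha.$$
This has the form in Lemma C.3, with $T=\binom dk$.

**The cross terms.** Expand $g_1$ in the $\phi_{ia}^{(n)}$. The difference $g_1-g_0$ consists of the products that involve at least two different values of $n$.

On the torus, $|\lambda|\le1$ and $|[\xi^a]\chi^i|\le\binom{di+a-1}a\le(dk)^a$. Therefore
$$|\phi^{(n)}_{ia}|\le N(dk)^a|\lambda(\zeta_n)|.$$
Each monomial of $\rho$ has at most $k$ factors, so it expands into at most $N^k$ products. The absolute values of the coefficients of $\rho$ sum to at most $[\xi^k]\exp(k\xi/(1-\xi))\le(2k)^k$. Since $k\le d$, we obtain
$$|g_1-g_0|\le(2N^2d^3)^d\max_{n\ne n'}|\lambda(\zeta_n)\lambda(\zeta_{n'})|.$$

We have $\|\lambda^a\|^2=\big(4^{-aJ}\binom{2aJ}{aJ}\big)^d$, which lies between $(2\sqrt{aJ})^{-d}$ and $(aJ)^{-d/2}$. By independence of the $\zeta_n$,
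$$\|g_1-g_0\|^2\le(2N^2d^3)^{2d}N^2J^{-d}.$$
Also $\|\tilde q_\alpha\|^2\ge\|q_\alpha^{(1)}\|^2=1/M$, so $\|g_0\|^2\ge\|\lambda^k\|^2\ge(2\sqrt{kJ})^{-d}$. Together these give
$$\frac{\|g_1-g_0\|^2}{\|g_0\|^2}\le\Big(\frac{8N^6d^7}{\sqrt J}\Big)^d\le\frac1{100}.$$

**Conclusion.** Let $f\in\mathrm{Sym}_L$ with $L\le\frac14\binom dk$. Lemma C.3 gives
$$\|f-g_1\|\ge\big(2^{-1/2}-\tfrac1{10}\big)\|g_0\|\ge\tfrac12\|g_1\|.$$
The class $\mathrm{Sym}_L$ is closed under scaling, so $g=g_1/\|g_1\|$ satisfies the lower bound.

Repeated squaring computes $\lambda$. Arithmetic on power series truncated at degree $k$ computes the features and $\rho$ in polynomial size with bounded constants. The normalizing factor $1/\|g_1\|$ is at most $\exp(O(D\log(ND)))$, so it can be applied using polynomially many doublings and one bounded weight. The circuit conversion of Appendix A.2 completes the proof. ∎
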